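# Optimal rank-one corrections for recursive ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order recursive algorithms for ridge regression feed the penalty to the Riccati formula one rank-one matrix at a time, by cycling through the canonical basis. We determine how accurate any such recursion can be. After $n$ observations, the smallest relative error that can be maintained on the inverse Hessian is asymptotically $w/(2n)$. Here $w$ is explicit and within one of $p-d$, where $p$ is the dimension and $d$ the effective dimension. The optimum is attained by complex Fourier vectors whose frequencies form an electrostatic equilibrium. If the matrix may also be multiplied by a scalar at each step, the optimal constant is at most $d/2$, and we locate it to within $1/2$. Finally, we give a randomized algorithm, costing $O(p^2)$ per observation, whose error is $d/n$ up to logarithmic factors, uniformly in $n$ and $p$.

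**Keywords:** Ridge regression; recursive estimation; Riccati formula; effective dimension; stochastic Newton algorithm

## 1. Introduction

Ridge regression with a penalty $\lambda>0$ per observation requires the inverse of
$$A_n=S_n+(\alpha+n\lambda)I_p,\qquad S_n=\sum_{j=1}^nX_jX_j^T,$$
where $X_j\in\mathbb R^p$ and $\alpha>0$. The increment $A_n-A_{n-1}$ has full rank, so the Riccati (Sherman–Morrison) formula does not apply. Godichon-Baggioni, Portier and Lu [7] replace $\lambda I_p$ in this increment by $p\lambda e_ke_k^T$, with $e_k$ running cyclically through the canonical basis. Two Riccati updates per observation then suffice. The same device appears in recursive Levenberg–Marquardt and Gauss–Newton methods [16, 2], and in least squares with resetting or fading regularization [12, 13].

It is observed in [7] that the identity could be estimated in other ways. We ask which way is best. To this end, we consider all recursions
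$$Q_0=\alpha I_p,\qquad Q_n=\rho_nQ_{n-1}+X_nX_n^T\pm Z_nZ_n^*, \tag{1}$$
with $\rho_n>0$, $Z_n\in\mathbb C^p$ and $Q_n$ positive definite. Each can be inverted with two Riccati updates per step. We measure accuracy by
$$\delta_n=\left\|A_n^{1/2}Q_n^{-1}A_n^{1/2}-I_p\right\|_{op}. \tag{2}$$
The cyclic choice gives $\delta_n=O(p/n)$. To our knowledge, no lower bound and no optimal choice were known.

For $\rho_n=1$, which is the format of [7], we obtain the exact optimal constant. When the effective dimension is small, no choice of $Z_n$ gains much more than a factor two. Allowing $\rho_n\ne1$ removes the dependence on $p$, and we give a fully recursive algorithm that exploits this.

That algorithm combines a rescaling with a symmetric rank-one (SR1) update. This combination is due to Rodomanov and Nesterov [17], and was analysed with random directions by Lin, Ye and Zhang [14]. Their rates involve the ambient dimension. The new ingredients here are the law of the random direction and the resulting dimension-free bound.

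Our lower bounds concern the recursions (1) only. They do not cover methods that update an eigendecomposition [9], perform inner iterations, or estimate the inverse Hessian by stochastic approximation [8].

Section 2 gives the optimal constants and Section 3 the algorithm. Section 4 evaluates the constants on the simulation model of [7]. All proofs are gathered in Section 5.

## 2. Optimal corrections

### 2.1. Framework

Let $p\ge2$, and fix a sequence $(X_n)$ such that $S_n/n\to\Gamma$. This holds almost surely for i.i.d. predictors with $\mathbb E[XX^T]=\Gamma$. Set
$$H=\Gamma+\lambda I_p,\qquad M=\lambda H^{-1},\qquad d=\operatorname{tr}(\Gamma H^{-1})=p-\operatorname{tr}M .$$
The number $d$ is the effective dimension. Let $1\ge m_1\ge\dots\ge m_p>0$ be the eigenvalues of $M$, with real orthonormal eigenvectors $v_1,\dots,v_p$.

A sequence satisfying (1) is called a *scheme*. It is *additive* if $\rho_n=1$ for all $n$, and *real* if all the $Z_n$ are real. The signs, the $\rho_n$ and the $Z_n$ may depend on the whole data sequence, future included. The constant of a scheme is
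$$L=\limsup_{n\to\infty}n\delta_n .$$

**Remark 2.1.** *Let $\beta_n=A_n^{-1}\sum_{j\le n}X_jY_j$ be the exact ridge estimator and $\widehat\beta_n=Q_n^{-1}\sum_{j\le n}X_jY_j$ its recursive version. With $\|x\|_A^2=x^*Ax$,*
$$\|\widehat\beta_n-\beta_n\|_{A_n}^2\le\delta_n^2\|\beta_n\|_{A_n}^2\le\delta_n^2\sum_{j=1}^nY_j^2. \tag{3}$$
*The left-hand side is the excess of the penalized least squares criterion at $\widehat\beta_n$.*

### 2.2. The additive case

Given charges $q_1,\dots,q_r>0$, we call *equilibrium* a family of angles $\theta_1,\dots,\theta_r$, distinct modulo $2\pi$, such that
$$\sum_{l\ne k}q_l\cot\frac{\theta_k-\theta_l}{2}=0,\qquad 1\le k\le r. \tag{4}$$
One is obtained by maximizing, over the torus,
$$\mathcal E(\theta)=\sum_{j<k}q_jq_k\ln\left|\sin\frac{\theta_j-\theta_k}2\right| .$$

**Theorem 1.** *Let $w>0$ be the unique solution of*
$$\sum_{k=1}^p\frac{m_k}{m_k+w}=1. \tag{5}$$

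*(i) Every additive scheme satisfies $L\ge w/2$.*

*(ii) Let $(\theta_k)$ be an equilibrium for the charges $q_k=m_k/(m_k+w)$. There is an additive scheme with $L=w/2$, using only plus signs, in which for all large $n$*
$$Z_n=\sqrt\lambda\sum_{k=1}^pe^{in\theta_k}v_k .$$

*(iii) There is a real additive scheme with $L\le(w+m_1)/2$. If every eigenvalue of $\Gamma$ has even multiplicity, there is one with $L=w/2$.*

Since $0<m_k\le1$, equation (5) gives
$$p-d-1\le w\le p-d .$$
For the cyclic scheme, $Q_n-A_n=\lambda(p\Pi-kI_p)$, where $\Pi$ is a coordinate projector of rank $k=n\bmod p$. Its constant is therefore at most $p-1$, which is within a factor of about two of the additive optimum when $d\ll p$.

Theorem 1 rests on a scheduling result. For a Hermitian matrix $C\succeq0$ and a vector $g$, define the *cut* of $C$ along $g$ by
$$\mathcal T_g(C)=C-\frac{Cgg^*C}{g^*Cg},$$
with $\mathcal T_g(C)=C$ if $Cg=0$. This is a shorted operator [1]. It satisfies
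$$x^*\mathcal T_g(C)x=\min_{t\in\mathbb C}\,(x+tg)^*C(x+tg),$$
so it is positive semidefinite and monotone in $C$.

**Proposition 2.1.** *Let $G\succeq0$ and $\Lambda\succ0$ satisfy $\operatorname{tr}(\Lambda^{-1}G)\le1$. There are vectors $g_n\in\mathbb C^p$ such that, for any matrices $0\preceq G_n\preceq G$, the sequence*
$$C_0=0,\qquad C_n=\mathcal T_{g_n}(C_{n-1}+G_n)$$
*satisfies $0\preceq C_n\preceq\Lambda-G$ for all $n$. For real $G$ and $\Lambda$, the $g_n$ can be taken real in either of the following cases:*

- *$\operatorname{tr}(\Lambda^{-1}G)+\lambda_{\max}(\Lambda^{-1}G)\le1$;*
- *all eigenvalues of $\Lambda^{-1}G$ have even multiplicity.*

**Remark 2.2.** *Take $\Lambda$ proportional to the identity. A matrix that grows by $G$ and is cut once per step can then be kept below the height $\operatorname{tr}G$. With $G$ diagonal and coordinate cuts only, this is bamboo garden trimming [5], where almost twice that height may be needed. In the related pinwheel problem, a schedule is guaranteed only up to density $5/6$ [10]. With cuts in arbitrary complex directions, density one is always feasible.*

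### 2.3. The general case

Let
$$\Delta=\min_{c\in\mathbb R}\sum_{k=1}^p|m_k-c|=\sum_{k\le p/2}(m_k-m_{p+1-k}).$$

**Theorem 2.** *Every scheme satisfies*
$$L\ge\frac{\Delta-(m_1-m_p)}2 .$$
*The infimum of $L$ is at most $\Delta/2$ over all schemes, and at most $(\Delta+m_1-m_p)/2$ over real schemes. In particular, both infima are within $1/2$ of $\Delta/2$.*

The choices $c=1$ and $c=0$ give $\Delta\le\min(d,p-d)$. Moreover, $\Delta=d$ when $\Gamma$ has rank at most $p/2$. Thus rescaling replaces $p-d$ by at most $d$, and the order $d/n$ cannot be improved in general.

## 3. A dimension-free algorithm

### 3.1. Framework

The schemes of Section 2 are built from $\Gamma$, and their guarantees are asymptotic. We now remove both restrictions and allow more general penalties. In this section,
$$A_n=S_n+\lambda_nP,\qquad d_n=\operatorname{tr}(A_n^{-1}S_n),$$
where $P\succeq0$ is a fixed real matrix, $A_1\succ0$, and
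$$0<\lambda_{n-1}\le\lambda_n\le\frac n{n-1}\lambda_{n-1},\qquad n\ge2. \tag{6}$$
This covers $\lambda_n=\alpha+n\lambda$, as well as $\lambda_n=\lambda n^a$ for $0\le a\le1$.

Given a filtration $(\mathcal F_n)$, we assume only that $X_n$ is $\mathcal F_n$-measurable and that $\lambda_n$ is $\mathcal F_{n-1}$-measurable. In particular, the penalty may be tuned online.

### 3.2. The algorithm

Start from $Q_1=A_1$, and write $K_n=Q_n-\lambda_nP$. For $n\ge2$, draw an $\mathcal F_n$-measurable vector $\xi_n$ with conditional law $\mathcal N(0,K_{n-1})$ given $\mathcal F_{n-1}$, and set
$$\begin{aligned}
\rho_n&=\lambda_n/\lambda_{n-1}, & F_n&=\rho_nK_{n-1}-S_{n-1},\\
g_n&=Q_{n-1}^{-1}\xi_n, & Z_n&=F_ng_n/\sqrt{g_n^TF_ng_n},\\
W_n&=\rho_nQ_{n-1}-Z_nZ_n^T,\qquad & Q_n&=W_n+X_nX_n^T,
\end{aligned} \tag{7}$$
with $Z_n=0$ if $F_ng_n=0$.

The rescaling makes the penalty exact but overweights past observations. The excess is $F_n$, and $Z_n$ removes part of it:
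$$F_n=\rho_n(Q_{n-1}-A_{n-1})+(\rho_n-1)S_{n-1},\qquad Q_n-A_n=\mathcal T_{g_n}(F_n). \tag{8}$$
By induction, $F_n\succeq0$, $Q_n\succeq A_n$ and $K_n\succeq S_n$, so the algorithm is well defined. The same induction shows that the range of $F_n$ lies in the span of $X_1,\dots,X_{n-1}$.

The matrix $Q_n^{-1}$ is computed by two Riccati updates. To draw $\xi_n$, one maintains a Cholesky factor of
$$K_n=\rho_nK_{n-1}-Z_nZ_n^T+X_nX_n^T$$
on the span of the observations, where it is positive definite. With Gram–Schmidt and the rank-one formulas of [6], a full step costs $O(p^2)$ operations.

### 3.3. Convergence results

Define the observable quantities
$$h_1=2,\qquad h_n=2+\max_{1\le k<n}\operatorname{tr}(Q_k^{-1}K_k).$$

**Theorem 3.** *Let $\eta\in(0,1)$. With probability at least $1-\eta$, algorithm (7) satisfies, for all $n\ge1$,*
$$\delta_n\le\frac{h_n}{n}\ln\frac{2n^2}\eta .$$
*In addition, one always has $h_n\le2+(1+\ln n)\max_{k\le n}d_k$.*

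For i.i.d. predictors, a second moment suffices to replace $d_k$ by $d$.

**Corollary 3.1.** *Let the $X_n$ be i.i.d. with $\mathbb E[XX^T]=\Gamma$, and take $P=I_p$ and $\lambda_n=\alpha+n\lambda$. Let $\eta\le1/2$ and $\ell_n=\ln(2n^2/\eta)$. With probability at least $1-2\eta$, for all $n\ge1$,*
$$\delta_n\le\frac{2(d+2\ell_n)\ell_n^2}{n}.$$

By (3), the recursive estimator is thus close to the exact one as soon as $n$ exceeds $d$ by logarithmic factors, whatever the value of $p$.

No additive scheme admits such a bound on $\delta_n$. Indeed, if $2n<p$, some nonzero vector is orthogonal to all $X_j$ and $Z_j$ with $j\le n$, and evaluating (2) on it gives $\delta_n\ge n\lambda/\alpha$.

**Remark 3.1.** *Theorem 3 also applies to the Hessian estimates of ridge logistic regression. Replace $X_n$ by $\sqrt{\pi_n(1-\pi_n)}\,(1,X_n^T)^T$, where $\pi_n$ is the current predicted probability, and take $P=I_{p+1}-e_1e_1^T$. The bound then holds along any trajectory of the parameter estimates, with an unpenalized intercept.*

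## 4. An example

The simulations of [7] use $p=200$ and a design whose second-moment matrix has eigenvalues $k^{-4}$. For $\lambda=10^{-4}$,
$$d=\sum_{k=1}^{200}\frac1{1+(k/10)^4}\approx10.6,\qquad\Delta\approx10.6 .$$
Table 1 evaluates the bounds of Theorems 1 and 2. It involves no simulation.

| Schemes | Lower bound | Upper bound, complex $Z_n$ | Upper bound, real $Z_n$ |
|---|---|---|---|
| Additive | 94.1 | 94.7 | 95.2 |
| With rescaling | 4.8 | 5.4 | 5.9 |

Table 1: Bounds on the optimal constant $L$, rounded outwards. The first row uses $p-d-1\le w\le p-d$.

## Conclusion

The best additive way to supply a ridge penalty to the Riccati formula has an explicit constant, governed by the number $p-d$ of directions in which the penalty dominates. One scalar multiplication per step brings the constant down to the order of the effective dimension. Three points are left open: the exact constant for real additive schemes with a general spectrum, the additive gap in Theorem 2, and the necessity of the logarithms in Theorem 3.

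## 5. Proofs

### 5.1. Proof of Proposition 2.1

The following lemma has classical antecedents. Relation (9) is a weighted form of the rank-one condition of Kazhdan, Kostant and Sternberg [11]. Squaring a Hilbert-type matrix by an addition formula is a device used by Montgomery and Vaughan [15]. For equal charges, the spectrum of the cotangent matrix is known [4].

**Lemma 5.1.** *Let $q_1,\dots,q_r>0$ sum to one, and let $(\theta_k)$ be an equilibrium. Set $N=\operatorname{diag}(q_k)$ and $u_n=(\sqrt{q_k}\,e^{in\theta_k})_{k\le r}$. There are Hermitian matrices $\overline C_n$, $n\ge0$, such that*
$$\overline C_n=\overline C_{n-1}+N-u_nu_n^*,\qquad\overline C_nu_n=0,\qquad0\preceq\overline C_n\preceq I-N .$$

*Proof.* Write $u=u_0$ and $c_{jk}=\cot((\theta_j-\theta_k)/2)$. Let $J$ be the real skew-symmetric matrix with entries $J_{jk}=\sqrt{q_jq_k}\,c_{jk}$ for $j\ne k$. Condition (4) reads $Ju=0$.

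For distinct $j,k,l$, the addition formula gives
$$c_{jl}c_{kl}=-1+c_{jk}(c_{kl}-c_{jl}).$$
Moreover, by (4),
$$\sum_{l\ne j,k}q_lc_{kl}=q_jc_{jk},\qquad\sum_{l\ne j,k}q_lc_{jl}=-q_kc_{jk}.$$
Hence, for $j\ne k$,
$$(JJ^T+uu^T)_{jk}=\sqrt{q_jq_k}\,(q_j+q_k)(1+c_{jk}^2)>0 .$$
The diagonal entries are also positive, and $u$ is a positive eigenvector with eigenvalue one. By the Perron–Frobenius theorem, $JJ^T+uu^T\preceq I$.

The Hermitian matrix $iJ$ therefore has norm at most one and annihilates $u$. Consequently,
$$C=\tfrac12\left(I-uu^T+iJ\right)$$
satisfies $Cu=0$ and $0\preceq C\preceq I-uu^T$.

Let $U=\operatorname{diag}(e^{i\theta_k})$. The identity $(e^{-i\phi}-1)(-1+i\cot(\phi/2))=2$ gives, entry by entry,
$$U^*CU+N=C+uu^T. \tag{9}$$
Set $\overline C_n=U^nCU^{-n}$. Then $\overline C_n\succeq0$ and $\overline C_nu_n=0$. Conjugating (9) by $U^n$ gives
$$\overline C_{n-1}+N=\overline C_n+u_nu_n^*\preceq I,$$
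which proves the lemma. ∎

**Complex directions.** A congruence maps cuts to cuts, so we may assume that $\Lambda=I$ and that $G$ is diagonal. Coordinates on which $G$ vanishes play no role and can be deleted or added. If $G\ne0$, we may therefore assume that $G\preceq N$, with $N$ as in the lemma.

Since $(\overline C_{n-1}+N)u_n=u_n$ and $\|u_n\|=1$, we have $\overline C_n=\mathcal T_{u_n}(\overline C_{n-1}+N)$. Take $g_n=u_n$. By monotonicity and induction,
$$C_n\preceq\overline C_n\preceq I-N\preceq I-G .$$

**Real directions.** Suppose first that the charges are paired, so that $q_{2j-1}=q_{2j}$. Maximize $\mathcal E$ under the constraints $\theta_{2j}=-\theta_{2j-1}$. At a maximizer the angles are distinct, and stationarity gives $\partial_{2j}\mathcal E=\partial_{2j-1}\mathcal E$. Reflection symmetry gives $\partial_{2j}\mathcal E=-\partial_{2j-1}\mathcal E$. Both derivatives vanish, so (4) holds.

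Let $\Omega$ be the block-diagonal unitary matrix sending each pair $(e^{i\phi},e^{-i\phi})$ to $\sqrt2(\cos\phi,\sin\phi)$. It commutes with $N$, and $g_n=\Omega u_n$ is real. The previous argument applies with $\Omega\overline C_n\Omega^*$ in place of $\overline C_n$.

In general, let $a_1\ge a_2\ge\cdots$ be the diagonal entries of $G$. After adding a zero coordinate if necessary,
$$G\preceq\operatorname{diag}(a_1,a_1,a_3,a_3,\dots).$$
The right-hand side is paired and has trace at most $\operatorname{tr}G+a_1\le1$, so the paired case applies. ∎

### 5.2. Proof of Theorem 1

**Preliminaries.** For any scheme, set $D_n=H^{-1/2}(Q_n-A_n)H^{-1/2}$. Let $\varepsilon_1,\dots,\varepsilon_p$ be the eigenvalues of $A_n^{-1}(Q_n-A_n)$, so that $\delta_n=\max_k|\varepsilon_k|/(1+\varepsilon_k)$. Since $A_n/n\to H$, we have $n\max_k|\varepsilon_k|=(1+o(1))\|D_n\|_{op}$. Hence
$$L=\limsup_{n\to\infty}\|D_n\|_{op}.$$
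Recursion (1) becomes
$$D_n=D_{n-1}+(\rho_n-1)H^{-1/2}Q_{n-1}H^{-1/2}-M+R_n, \tag{10}$$
where $R_n=\pm H^{-1/2}Z_nZ_n^*H^{-1/2}$.

To construct a scheme, it suffices to solve (10) after a large time $n_0\ge p$, with $\|D_n\|_{op}$ bounded independently of $n_0$. Indeed, $Q_n$ is then positive definite for $n\ge n_0$. Moreover, $Q_{n_0}-S_{n_0}-\alpha I_p=n_0\lambda I_p+O(1)$ is positive definite. It is therefore a sum of $n_0$ matrices $Z_jZ_j^*$, real in the real case, which define the first $n_0$ steps additively.

**Proof of (i).** Assume $L<\infty$ and let $b>2L$. For large $n$,
$$R_n=D_n-D_{n-1}+M\preceq bI+M .$$
As $R_n$ has rank at most one, this implies $\operatorname{tr}((bI+M)^{-1}R_n)\le1$. By (10), $n^{-1}\sum_{j\le n}R_j\to M$. Averaging gives $\sum_km_k/(m_k+b)\le1$, that is, $b\ge w$.

**Proof of (ii).** Apply Lemma 5.1 in the basis $(v_k)$, with $N=M(M+wI)^{-1}$, and set
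$$D_n=\frac w2I-(M+wI)^{1/2}\,\overline C_n\,(M+wI)^{1/2}.$$
Since $0\preceq\overline C_n\preceq w(M+wI)^{-1}$, we have $\|D_n\|_{op}\le w/2$. Equation (10) holds with $\rho_n=1$ and $R_n=z_nz_n^*$, where $z_n=\sum_k\sqrt{m_k}\,e^{in\theta_k}v_k$. Then $Z_n=H^{1/2}z_n$ has the stated form.

**Proof of (iii).** Let $b=w+m_1$. The ratio $(m+w)/(m+b)$ increases with $m$, so (5) gives
$$\sum_k\frac{m_k}{m_k+b}+\frac{m_1}{m_1+b}\le\frac{m_1+w}{m_1+b}+\frac{m_1}{m_1+b}=1 .$$
Apply the real case of Proposition 2.1 with $G_n=G=M$ and $\Lambda=M+bI$, and take $D_n=\frac b2I-C_n$. This solves (10) with $\rho_n=1$ and $\|D_n\|_{op}\le b/2$. When the multiplicities are even, the same argument works with $b=w$. ∎

### 5.3. Proof of Theorem 2

**Lower bound.** Assume $L<\infty$, let $b>2L$, and set $c_n=n(\rho_n-1)$. We have $n^{-1}H^{-1/2}Q_{n-1}H^{-1/2}\to I$. Evaluating (10) on a unit vector of $\ker R_n$ shows that $(c_n)$ is bounded. Hence
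$$D_n=D_{n-1}+c_nI-M+R_n+o(1). \tag{11}$$

If $B$ and $R$ are Hermitian, $\|B\|_{op}\le b/2$ and $R$ has rank at most one, then
$$\operatorname{tr}R\le b\,\mathbf 1_{\{\operatorname{tr}R>0\}}+\lambda_{\min}(B)-\lambda_{\min}(B-R). \tag{12}$$
Indeed, Weyl's inequalities give $\operatorname{tr}R\le\lambda_{\max}(B)-\lambda_{\min}(B-R)$ when $R\succeq0$, and $\operatorname{tr}R\le\lambda_{\min}(B)-\lambda_{\min}(B-R)$ when $R\preceq0$.

Let a prime denote compression to the span of the first $\lfloor p/2\rfloor$ vectors $v_k$, and a double prime compression to the span of the last $\lfloor p/2\rfloor$. By (11),
$$\begin{aligned}
\lambda_{\min}(D_n'-R_n')&\ge\lambda_{\min}(D_{n-1}')+c_n-m_1-o(1),\\
\lambda_{\min}(-D_n''+R_n'')&\ge\lambda_{\min}(-D_{n-1}'')-c_n+m_p-o(1).
\end{aligned}$$
For large $n$, apply (12) to $(D_n',R_n')$ and to $(-D_n'',-R_n'')$, and add. The terms $c_n$ cancel. Since $R_n$ is semidefinite, at most one of the two indicators is nonzero. With $\Psi_n=\lambda_{\min}(D_n')+\lambda_{\min}(-D_n'')$, we obtain
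$$\operatorname{tr}R_n'-\operatorname{tr}R_n''\le b+m_1-m_p+\Psi_n-\Psi_{n-1}+o(1).$$
The two subspaces have equal dimension. By (11), the Cesàro mean of the left-hand side therefore tends to $\operatorname{tr}M'-\operatorname{tr}M''=\Delta$. As $(\Psi_n)$ is bounded, $\Delta\le b+m_1-m_p$, which gives the lower bound.

**Upper bounds.** Let $c$ be a median of the $m_k$, and decompose $M-cI=M^+-M^-$ into positive and negative parts. Then
$$\operatorname{tr}M^++\operatorname{tr}M^-=\Delta,\qquad\|M^+\|_{op}+\|M^-\|_{op}=m_1-m_p .$$
Let $\Pi^\pm$ be the projectors on the ranges of $M^\pm$. Fix $b>\Delta$ in the complex case, or $b>\Delta+m_1-m_p$ in the real case, and set
$$G^\pm=M^\pm+\epsilon^2I,\qquad\Lambda^\pm=b\,\Pi^\pm+\epsilon I .$$
As $\epsilon\to0$, $(\Lambda^\pm)^{-1}G^\pm\to M^\pm/b$. For small $\epsilon$, there are thus $a^+,a^->0$ with $a^++a^-=1$ such that the relevant case of Proposition 2.1 applies to both pairs $(G^\pm/a^\pm,\Lambda^\pm)$.

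For $n=n_0+t$ with $t\ge1$, take $\rho_n=1+c/n$. Let $G_t^\pm$ be the positive and negative parts of
$$M-\frac cnH^{-1/2}Q_{n-1}H^{-1/2}.$$
These parts depend continuously on the matrix. We can therefore choose $n_0$ so large that, for all $t\ge1$,
$$\|D_{n-1}\|_{op}\le b/2+\epsilon\quad\Longrightarrow\quad G_t^\pm\preceq G^\pm. \tag{13}$$

For each sign, regard $G_t^\pm$ as arriving at a constant rate during $(t-1,t]$. Group the arrivals into consecutive batches of duration $1/a^\pm$, and feed these batches to the recursion of Proposition 2.1. By integer time $t$, we process $\lfloor a^+t\rfloor$ positive batches and $\lceil a^-t\rceil-1$ negative ones. All of these have fully arrived. The two counts are nondecreasing and sum to $t-1$, so at most one cut is made per step.

Let $E_t^\pm$ be the total that has arrived minus the total that has been cut. As long as $G_s^\pm\preceq G^\pm$ for $s\le t$, the processed part lies between $0$ and $\Lambda^\pm-G^\pm/a^\pm$. The unprocessed part lies between $0$ and $G^\pm/a^\pm$. Thus $0\preceq E_t^\pm\preceq\Lambda^\pm$. For $t\ge0$, set
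$$D_{n_0+t}=\left(\tfrac12\Lambda^+-E_t^+\right)-\left(\tfrac12\Lambda^--E_t^-\right).$$
This sequence satisfies (10) with $R_n$ of rank at most one, and
$$\|D_{n_0+t}\|_{op}\le\tfrac12\|\Lambda^++\Lambda^-\|_{op}\le b/2+\epsilon .$$
By (13), the construction continues for all $t$. Hence $L\le b/2+\epsilon$. It remains to let $\epsilon$ tend to zero and $b$ decrease to its lower limit. ∎

### 5.4. Proof of Theorem 3

For $Q\succeq A\succ0$, let $x_1(Q,A)\ge\dots\ge x_p(Q,A)$ be the eigenvalues of $I-Q^{-1/2}AQ^{-1/2}$. They lie in $[0,1)$, and $\delta_n=x_1(Q_n,A_n)$. By the Courant–Fischer theorem, they do not increase when $Q$ decreases, or when the same positive semidefinite matrix is added to $Q$ and $A$.

Set $t_n=n/h_n$, which is $\mathcal F_{n-1}$-measurable, and
$$\varphi_n(x)=\frac{e^{t_nx}}{1-x}-1,\qquad\Phi_n=\sum_k\varphi_n\big(x_k(Q_n,A_n)\big).$$
We shall prove that, for $n\ge2$,
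$$\mathbb E[\Phi_n\mid\mathcal F_{n-1}]\le\frac n{n-1}\Phi_{n-1}+2. \tag{14}$$

Fix $n\ge2$. Write $\rho=\rho_n$, $V=\rho Q_{n-1}$ and $B=S_{n-1}+\lambda_nP$, so that $V=B+F_n$. Define
$$D=V^{-1/2}F_nV^{-1/2},\qquad N=V^{-1/2}S_{n-1}V^{-1/2},\qquad D^0=D-(\rho-1)N .$$
The eigenvalues of $D$ are $x_k=x_k(V,B)$. By (8), those of $D^0$ are $y_k=x_k(Q_{n-1},A_{n-1})$. Finally, the matrix
$$\Sigma=D+N=Q_{n-1}^{-1/2}K_{n-1}Q_{n-1}^{-1/2}$$
satisfies $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le h_n-2$.

**Effect of the rescaling.** Since $B\succeq A_{n-1}$, we have $1-x_k\ge(1-y_k)/\rho$. Let $\psi_k=1+\varphi_n(x_k)$. The inequality $e^a\le e^{a'}+e^a(a-a')$ gives
$$\psi_k\le\rho\big(1+\varphi_{n-1}(y_k)\big)+\psi_k(t_nx_k-t_{n-1}y_k).$$
We have $0\le y_k\le x_k$, and at most $n-1$ of the $x_k$ are nonzero. Subtract one and sum over these indices. Since $(n-1)(\rho-1)\le1$ by (6),
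$$\operatorname{tr}\varphi_n(D)\le\rho\,\Phi_{n-1}+1+\sum_k\psi_k(t_nx_k-t_{n-1}y_k).$$

Put $\psi=I+\varphi_n(D)$. The sequences $(\psi_k)$ and $(y_k)$ are both nonincreasing, so von Neumann's trace inequality gives $\sum_k\psi_ky_k\ge\operatorname{tr}(\psi D^0)$. Since $h_{n-1}\le h_n$,
$$t_nD-t_{n-1}D^0\preceq\frac{nD-(n-1)D^0}{h_n}=\frac{D+(n-1)(\rho-1)N}{h_n}\preceq\frac\Sigma{h_n}.$$
The last sum is thus at most $\operatorname{tr}(\psi\Sigma)/h_n$, and
$$\operatorname{tr}\varphi_n(D)\le\frac n{n-1}\Phi_{n-1}+2+\frac{\operatorname{tr}(\varphi_n(D)\Sigma)}{h_n}. \tag{15}$$

**Effect of the cut.** Let $\gamma=Q_{n-1}^{1/2}g_n$, whose conditional law is $\mathcal N(0,\Sigma)$. Suppose that $D\gamma\ne0$, and set
$$\omega=\frac{D^{1/2}\gamma}{\|D^{1/2}\gamma\|},\qquad\Pi=I-\omega\omega^T,\qquad T=D(I-D)^{-1}.$$
Congruence by $V^{-1/2}$ sends $B$ to $I-D$ and $W_n-B$ to $D^{1/2}\Pi D^{1/2}$. Hence the numbers $x/(1-x)$, for $x=x_k(W_n,B)$, are the eigenvalues of $T^{1/2}\Pi T^{1/2}$. They are also those of $\Pi T\Pi$.

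The function $\chi(s)=\varphi_n(s/(1+s))$ vanishes at zero. It is convex on $[0,\infty)$, because
$$\chi''(s)=t_n^2(1+s)^{-3}e^{t_ns/(1+s)} .$$
Apply Jensen's inequality $\chi(f^TTf)\le f^T\chi(T)f$ to each vector $f$ of an orthonormal eigenbasis of $\Pi T\Pi$ in $\omega^\perp$. Summing gives
$$\operatorname{tr}\chi(\Pi T\Pi)\le\operatorname{tr}\chi(T)-\omega^T\chi(T)\omega. \tag{16}$$

Now $\chi(T)=\varphi_n(D)$, and $(Q_n,A_n)$ is obtained from $(W_n,B)$ by adding $X_nX_n^T$ to both matrices. Therefore
$$\Phi_n\le\operatorname{tr}\varphi_n(D)-\frac{\gamma^TD\varphi_n(D)\gamma}{\gamma^TD\gamma}\le\operatorname{tr}\varphi_n(D)-\frac{\gamma^T\varphi_n(D)\gamma}{\|\gamma\|^2}. \tag{17}$$
The second step is Chebyshev's association inequality for the increasing functions $x$ and $\varphi_n(x)$. If $D\gamma=0$, the final bound still holds, with the last fraction equal to zero.

Let $\zeta=\gamma^T\varphi_n(D)\gamma$. Conditionally on $\mathcal F_{n-1}$, Isserlis' formula gives
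$$\mathbb E\big[\zeta\|\gamma\|^2\big]=\operatorname{tr}(\varphi_n(D)\Sigma)\operatorname{tr}\Sigma+2\operatorname{tr}(\varphi_n(D)\Sigma^2)\le h_n\,\mathbb E[\zeta].$$
By the Cauchy–Schwarz inequality, $\mathbb E[\zeta]^2\le\mathbb E[\zeta/\|\gamma\|^2]\,\mathbb E[\zeta\|\gamma\|^2]$. Hence
$$\mathbb E\left[\zeta/\|\gamma\|^2\right]\ge\frac{\mathbb E[\zeta]}{h_n}=\frac{\operatorname{tr}(\varphi_n(D)\Sigma)}{h_n}.$$
Together with (15) and (17), this proves (14).

**Uniform bound.** By (14), $\Phi_n/n^2+2/n$ is a nonnegative supermartingale, equal to $2$ at $n=1$. By Ville's maximal inequality, it stays below $2/\eta$ with probability at least $1-\eta$. On this event,
$$e^{t_n\delta_n}\le1+\Phi_n\le2n^2/\eta$$
for all $n$, which is the first assertion.

**Bound on $h_n$.** Let $\tau_n=\sum_kx_k(Q_n,A_n)$, so that $\tau_1=0$. The monotonicity properties of the $x_k$ give
$$\tau_n\le\operatorname{tr}D=\tau_{n-1}+(1-1/\rho)\operatorname{tr}(Q_{n-1}^{-1}S_{n-1})\le\tau_{n-1}+\frac{d_{n-1}}n .$$
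Hence
$$\operatorname{tr}(Q_n^{-1}K_n)=\operatorname{tr}(Q_n^{-1}S_n)+\tau_n\le(1+\ln n)\max_{k\le n}d_k,$$
and the second assertion follows. ∎

### 5.5. Proof of Corollary 3.1

We use the following inequality of Boucheron, Lugosi and Massart [3]. Let $\mathcal Z\ge0$ be a function of independent variables. Suppose that there are functions $\mathcal Z_j$, not depending on the $j$-th variable, such that $0\le\mathcal Z-\mathcal Z_j\le1$ and $\sum_j(\mathcal Z-\mathcal Z_j)\le\mathcal Z$. Then, for $t>0$,
$$\mathbb P(\mathcal Z\ge\mathbb E\mathcal Z+t)\le\exp\left(-\frac{t^2}{2\mathbb E\mathcal Z+2t/3}\right).$$

Let $\mathcal G=(X_j^TX_k)_{j,k\le n}$ and $f(x)=x/(x+\lambda_n)$, so that $\mathcal Z=d_n=\operatorname{tr}f(\mathcal G)$. Define $\mathcal Z_j$ by deleting the $j$-th row and column of $\mathcal G$. Eigenvalue interlacing, and inequality (16) for the convex function $-f$, give
$$0\le\mathcal Z-\mathcal Z_j\le f(\mathcal G)_{jj}\le1 .$$
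Summing over $j$ gives the remaining hypothesis.

By concavity of $S\mapsto\operatorname{tr}f(S)$, we have $\mathbb Ed_n\le\operatorname{tr}f(n\Gamma)\le d$. Taking $t=d+2\ell_n$ yields
$$\mathbb P(d_n>2d+2\ell_n)\le e^{-\ell_n}=\frac\eta{2n^2}.$$
By a union bound, with probability at least $1-\eta$ we have $\max_{k\le n}d_k\le2(d+\ell_n)$ for all $n$. Since $\ell_n\ge1+\ln n$, this implies $h_n\le2(d+2\ell_n)\ell_n$. Theorem 3 completes the proof. ∎
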